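# The critical exponent for input-to-state stability under non-admissible positive perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an exponentially $L^p$-input-to-state stable ($L^p$-ISS) linear system, $1<p<\infty$, governed by a positive semigroup on a Banach lattice. Its generator is perturbed by a positive unbounded operator satisfying the spectral small-gain condition. We do not assume that the perturbation is admissible, only that the perturbed operator generates an exponentially stable semigroup. For positive control operators with finitely many inputs, we prove that the perturbed system is exponentially $L^r$-ISS for every $r>p^2$. We construct a system with one input and arbitrarily small gain for which this fails at $r=p^2$. More generally, we find the exact threshold for positive control operators with $q$-convex input space and $q$-concave state space, $1<q\le\infty$. On $L^q$-spaces, $1<q<\infty$, the threshold is $r>p$ for arbitrary control operators, and a pair of transport equations shows that $r=p$ can fail.

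*2020 Mathematics Subject Classification:* 93C28, 93D25, 47D06, 47B65, 46B42.

## 1. Introduction

In this paper, we determine how much input-to-state stability a linear system can lose under a positive perturbation of small gain. We compare the system
$$\dot z(t)=Az(t)+Bu(t),\quad t>0,\qquad z(0)=x,\tag{1.1}$$
with the system
$$\dot z(t)=A_Pz(t)+Bu(t),\quad t>0,\qquad z(0)=x,\qquad A_P:=(A_{-1}+P)|_X.\tag{1.2}$$
Here $A$ generates a $C_0$-semigroup $\mathbb T=(T(t))_{t\ge0}$ on a Banach lattice $X$, with growth bound $\omega_0(A)$ and spectral bound $s(A)$. The extension $T_{-1}$ of the semigroup to the extrapolation space $X_{-1}$ has generator $A_{-1}$ with domain $X$ (see [7, Sect. II.5]). The input space $U$ is a Banach space, $B\in\mathcal L(U,X_{-1})$, $P\in\mathcal L(X,X_{-1})$, and $A_P$ is the part of $A_{-1}+P$ in $X$. Solutions are understood as mild solutions in $X_{-1}$.

**Definition 1.1.** Let $1\le p<\infty$. The pair $(A,B)$ is *$L^p$-admissible* if, for some $\tau>0$,
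$$\Phi_\tau v:=\int_0^\tau T_{-1}(s)Bv(s)\,ds$$
defines a bounded operator from $L^p(0,\tau;U)$ into $X$. System (1.1) is *exponentially $L^p$-ISS* ($eL^p$-ISS) if its solutions are continuous in $X$ and there are $C,\omega>0$ such that
$$\|z(t)\|\le Ce^{-\omega t}\|x\|+C\|u\|_{L^p(\mathbb R_+;U)}\qquad\text{for all }t,\ x,\ u.$$

We use two standard facts:

- System (1.1) is $eL^p$-ISS if and only if $\omega_0(A)<0$ and $(A,B)$ is $L^p$-admissible [9, Prop. 2.10]. In this case $\sup_\tau\|\Phi_\tau\|<\infty$.
- By Hölder's inequality, $L^p$-admissibility implies $L^r$-admissibility for $r>p$.

Suppose that $(A,P)$ is itself admissible for some finite exponent. Then $A_P$ is a generator, and $A$ and $A_P$ have the same $L^p$-admissible control operators for every $p<\infty$; see [8, 12] and [4, (13)]. El Gantouh, Liu, Lu and Cao [4, Thm. 3.1] built a small-gain theorem on this invariance. They assume in addition that $\mathbb T$ and $P$ are positive and that $\omega_0(A_P)=s(A_P)$. They conclude that (1.2) is $eL^p$-ISS if and only if (1.1) is $eL^p$-ISS and the *gain operator*
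$$N:=R(0,A_{-1})P\in\mathcal L(X)$$
has spectral radius less than one. The later small-gain theorems for boundary couplings in [5, 6] assume either admissibility of the coupling or a lower resolvent estimate which makes it automatic.

The small-gain condition makes sense without admissibility of $P$, and we ask what remains of the theorem when that assumption is removed. Our standing hypothesis **(H)** has three parts:

- **(H1)** $\mathbb T$ is positive and $\omega_0(A)<0$.
- **(H2)** $P$ is positive and $N$ has spectral radius less than one.
- **(H3)** $A_P$ generates a $C_0$-semigroup $\mathbb S=(S(t))_{t\ge0}$ with $\omega_0(A_P)<0$.

Condition (H3) is necessary for exponential ISS of (1.2) with any exponent. Under (H), the earlier results known to us apply in two situations. For positive $B$ with finitely many inputs, the limit-case results of [1, Sect. 4] give admissibility with respect to the supremum norm of continuous inputs. If $\mathbb S$ is analytic, resolvent bounds determine the admissibility exponent up to the endpoint [13, Sect. 2].

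For $1<p<\infty$ and $1\le q\le\infty$, define $p_*=p_*(p,q)\in[p,p^2]$ by
$$\frac1{p_*}=\frac1{p^2}+\Big(1-\frac1p\Big)\frac1{\max\{p,q\}}.\tag{1.3}$$
Assume (H), and let (1.1) be $eL^p$-ISS. We obtain the following results.

- If $B$ is positive, $U$ is $q$-convex and $X$ is $q$-concave, then (1.2) is $eL^r$-ISS for all $r>p_*$. For every $q>1$, this can fail at $r=p_*$, even if $N^2=0$ and $\|N\|$ is arbitrarily small (Theorem 3.1). For finitely many inputs and arbitrary Banach lattices, the threshold is exactly $p^2$ (Corollary 3.1).
- If $X$ is an $L^q$-space with $q<\infty$, then (1.2) is $eL^r$-ISS for all $r>p$, for arbitrary $U$ and $B$. At $r=p$ the loss is at most logarithmic (Theorem 2.2). The power of the logarithm is optimal when $p\le q$ (Proposition 3.2).
- On a product $L^{q_1}\times L^{q_2}$ with $1\le q_1<q_2<\infty$ and infinitely many inputs, ISS can be lost entirely, even for continuous bounded inputs (Proposition 3.3).

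Outline of the paper: Section 2 contains the upper estimates, and Section 3 the matching examples. In Section 4, we characterize ISS for two coupled transport equations with a non-local boundary condition.

**Notation and terminology.** Banach lattices are real, and are complexified for spectral questions. The positive cone of $X_{-1}$ is the closure of $X_+$, and its intersection with $X$ is $X_+$ [2, Prop. 2.3]. We write $p'$ for the conjugate exponent and $C$ for constants which may change from line to line. Functions on intervals are extended by zero. Step functions are constant on finitely many intervals.

For positive elements $x_1,\dots,x_n$ of a Banach lattice $E$ and $1\le q\le\infty$, one has
$$\Big(\sum x_i^q\Big)^{1/q}=\sup\Big\{\sum a_ix_i:\ a_i\ge0,\ \|a\|_{\ell^{q'}}\le1\Big\}.\tag{1.4}$$
The lattice is *$q$-convex* if the norm of (1.4) is always at most $C(\sum\|x_i\|^q)^{1/q}$. It is *$q$-concave* if this norm is always at least $C^{-1}(\sum\|x_i\|^q)^{1/q}$. For $q=\infty$, maxima replace the sums; see [11, Sect. 1.d]. Every Banach lattice is $\infty$-concave, finite-dimensional lattices are $q$-convex for all $q$, and $L^q$ is both $q$-convex and $q$-concave.

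## 2. Admissibility under positive perturbations

Throughout this section, we assume (H). We begin with the properties of $\mathbb S$ which do not depend on admissibility of $P$.

**Lemma 2.1.** *The operators $A$ and $A_P$ have the same extrapolation space, and $S_{-1}$ has generator $A_{-1}+P$. For $\lambda\ge0$,*
$$0\le R(\lambda,A_{-1}+P)\le(I-N)^{-1}R(\lambda,A_{-1}).\tag{2.1}$$
*For $x\in X$ and $t\ge0$,*
$$S(t)x-T(t)x=\int_0^tS_{-1}(s)PT(t-s)x\,ds,\qquad \int_0^\infty S_{-1}(s)Px\,ds=Qx,\tag{2.2}$$
*where $Q:=(I-N)^{-1}N\in\mathcal L(X)$. In particular, $0\le T(t)\le S(t)$.*

*Proof.* The operator $A_{-1}+P=A_{-1}(I-N)$ is an isomorphism of $X$ onto $X_{-1}$. Hence, using only (H1) and (H2),
$$A_P^{-1}=(I-N)^{-1}A^{-1}.\tag{2.3}$$
The two extrapolation norms are therefore equivalent. The generator of $S_{-1}$ and $A_{-1}+P$ both belong to $\mathcal L(X,X_{-1})$ and agree on the dense subspace $D(A_P)$, so they coincide.

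For $\lambda\ge0$ we have $0\le R(\lambda,A_{-1})P\le N$. Thus
$$R(\lambda,A_{-1}+P)=\sum_{n\ge0}\big(R(\lambda,A_{-1})P\big)^nR(\lambda,A_{-1}),$$
which gives (2.1) and the positivity of $\mathbb S$. The case $\lambda=0$ gives the second identity in (2.2). The first follows by differentiating $s\mapsto S_{-1}(s)T(t-s)x$ in $X_{-1}$. ∎

**Remark 2.1.** If (H1) and (H2) hold and $A_P$ is a generator, the same series shows that $\mathbb S$ is positive and $[0,\infty)\subset\rho(A_P)$. Hence $s(A_P)<0$, and the stability in (H3) follows from the assumption $\omega_0(A_P)=s(A_P)$ of [4]. On $L^q$-spaces, this equality is automatic by Weis's theorem [15].

Let $E$ be a Banach lattice, let $f:[0,\tau]\to E_+$ be piecewise continuous, and let $\bar f\in E_+$. We write $f\prec_q\bar f$ if
$$\int g(s)f(s)\,ds\le\|g\|_{L^{q'}}\,\bar f\qquad\text{for all scalar step functions }g\ge0.$$

**Lemma 2.2.** *Let $1\le q\le\infty$. The following hold with constants independent of $\tau$.*

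*(i) If $E$ is $q$-concave and $f\prec_q\bar f$, then $\|f\|_{L^q(0,\tau;E)}\le C\|\bar f\|$.*

*(ii) Suppose that $E$ is $q$-convex and $f$ is a step function, or that $E$ is an $L^q$-space with $q<\infty$. Then $f\prec_q\bar f$ for some $\bar f$ with $\|\bar f\|\le C\|f\|_{L^q(0,\tau;E)}$.*

*Proof.* (i) Partition $[0,\tau]$ into intervals $J_i$ and put $x_i=|J_i|^{-1/q'}\int_{J_i}f$. Testing with $g=\sum a_i|J_i|^{-1/q'}\mathbf 1_{J_i}$ and using (1.4), we get $(\sum x_i^q)^{1/q}\le\bar f$. Hence $(\sum\|x_i\|^q)^{1/q}\le C\|\bar f\|$. The left-hand side is the $L^q$-norm of the step function formed by the averages of $f$. Refining the partition proves the claim.

(ii) If $f=\sum x_i\mathbf 1_{J_i}$ with disjoint $J_i$, take $\bar f=(\sum(|J_i|^{1/q}x_i)^q)^{1/q}$, and use (1.4) and Hölder's inequality. In an $L^q$-space, take $\bar f=(\int f(s)^q\,ds)^{1/q}$ pointwise, and use Hölder's inequality and Fubini's theorem. ∎

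The next lemma replaces the admissibility of $P$. It adapts the convolution estimate behind Weis's theorem [15], in the form used by Vogt [14].

**Lemma 2.3.** *Let $X$ be $q$-concave and let $f:[0,\tau]\to X_+$ satisfy $f\prec_q\bar f$. If $d\in X$ and $|d|\le\int_0^\tau S_{-1}(s)Pf(s)\,ds$, then*
$$\|S(\tau)d\|\le C\tau^{-1/q}\|\bar f\|,$$
*with $C$ independent of $\tau$.*

*Proof.* Let $g\ge0$ be a step function on $[0,\tau]$. By positivity and (2.2),
$$\int_0^\tau g(t)S(t)|d|\,dt\le\int_0^{2\tau}S_{-1}(\sigma)P\Big(\int g(\sigma-s)f(s)\,ds\Big)d\sigma\le\|g\|_{L^{q'}}\,Q\bar f .$$
These inequalities hold in $X_{-1}$, and both outer terms lie in $X$. Thus $S(\cdot)|d|\prec_qQ\bar f$ on $[0,\tau]$. Since $\mathbb S$ is bounded and positive, $\|S(\tau)d\|\le C\|S(t)|d|\|$ for $0\le t\le\tau$. Take the $L^q$-norm in $t$ and apply Lemma 2.2(i). ∎

Now let $(A,B)$ be $L^p$-admissible, and put
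$$\Psi_\tau v:=\int_0^\tau S_{-1}(s)Bv(s)\,ds .$$
As in Zwart's sufficient condition for admissibility [16], we split the time interval dyadically:
$$\Psi_1v=\sum_{j\ge1}S_{-1}(2^{-j})\,\Psi_{2^{-j}}\big(v(2^{-j}+\cdot)\big)\qquad\text{in }X_{-1}.\tag{2.4}$$
We therefore need to estimate $S_{-1}(\tau)\Psi_\tau$ for $0<\tau\le1$. To do so, we let the input evolve under $\mathbb T$ up to the next point of a grid, and under $\mathbb S$ afterwards. For $k\ge0$, set
$$h=2^{-k}\tau,\qquad x_i=\Phi_h\big(v(ih+\cdot)\big),\qquad Y_kv=\sum_{i=0}^{2^k-1}S(ih)x_i .$$
Let $D_0=Y_0=\Phi_\tau$ and $D_k=Y_k-Y_{k-1}$ for $k\ge1$.

**Lemma 2.4.** *For $v\in L^p(0,\tau;U)$, we have $\Psi_\tau v=\sum_{k\ge0}D_kv$ in $X_{-1}$, and*
$$\|D_kv\|\le C2^{k/p'}\|v\|_{L^p}.\tag{2.5}$$
*For $k\ge1$, define $f_k(ih+\sigma)=T(h-\sigma)|x_{i+1}|$ for even $i<2^k$ and $0\le\sigma<h$, and $f_k=0$ elsewhere. Then*
$$|D_kv|\le\int_0^\tau S_{-1}(s)Pf_k(s)\,ds.\tag{2.6}$$

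*Proof.* With $s_k=h\lfloor s/h\rfloor$, we have
$$Y_kv=\int_0^\tau S_{-1}(s_k)T_{-1}(s-s_k)Bv(s)\,ds.$$
This tends to $\Psi_\tau v$ in $X_{-1}$ by dominated convergence. Since $\Phi_{2h}(v(ih+\cdot))=x_i+T(h)x_{i+1}$, we obtain for $k\ge1$
$$D_kv=\sum_{i\text{ even}}S(ih)\big(S(h)-T(h)\big)x_{i+1}.$$
Admissibility gives $(\sum\|x_i\|^p)^{1/p}\le C\|v\|_{L^p}$, so (2.5) follows from Hölder's inequality. The operators $S(ih)(S(h)-T(h))$ are positive, so (2.6) follows from (2.2). ∎

**Theorem 2.1.** *Assume (H), and let $1<p<\infty$ and $1\le q\le\infty$. Let $X$ be $q$-concave, let $U$ be a $q$-convex Banach lattice, and let $B$ be positive. If $(A,B)$ is $L^p$-admissible, then (1.2) is $eL^r$-ISS for all $r\in(p_*,\infty)$.*

*Proof.* We first prove a bound for $D_k$ which decays in $k$. Let $k\ge1$, and let $v\ge0$ and $g\ge0$ be step functions. Choose $\bar v$ with $v\prec_q\bar v$ as in Lemma 2.2(ii). Since $x_i\ge0$,
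$$\int gf_k=\sum_{i\text{ even}}\int_0^h\!\!\int_0^hg(ih+\sigma)\,T_{-1}(h-\sigma+s)Bv(ih+h+s)\,ds\,d\sigma .$$
Substitute $t=ih+\sigma$ and $a=h-\sigma+s\in[0,2h]$, and enlarge the domain of integration. This gives
$$\int gf_k\le\int_0^{2h}T_{-1}(a)B\Big(\int g(t)v(t+a)\,dt\Big)da\le\|g\|_{L^{q'}}\,\Phi_{2h}\bar v,$$
where $\bar v$ is regarded as a constant input. Thus $f_k\prec_q\Phi_{2h}\bar v$, and $\|\Phi_{2h}\bar v\|\le Ch^{1/p}\|v\|_{L^q}$. By Lemma 2.3 and (2.6),
$$\|S(\tau)D_kv\|\le C2^{-k/p}\tau^{1/p-1/q}\|v\|_{L^q}.\tag{2.7}$$
Splitting $v$ into its positive and negative parts extends (2.7) to all step functions.

We combine (2.5) and (2.7) by Bourgain's summation argument [3]. Put $\bar q=\max\{p,q\}$. Let $v$ be a step function with $\|v(s)\|\le1$, supported in a set of measure $\mu\tau$, where $0<\mu\le1$. Let $L=\mu^{1/\bar q-1/p}\ge1$. Using $\mu^{1/q}\le\mu^{1/\bar q}$ and (1.3), we get
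$$\sum_{k\ge0}\|S(\tau)D_kv\|\le C\tau^{1/p}\Big(\sum_{2^k\le L}2^{k/p'}\mu^{1/p}+\sum_{2^k>L}2^{-k/p}\mu^{1/\bar q}\Big)\le C\tau^{1/p}\mu^{1/p_*}.$$
Hence $S_{-1}(\tau)\Psi_\tau v$ lies in $X$ and satisfies the same bound.

Next, let $v$ be a step function with $\int_0^\tau\|v\|^r=\tau$. Split it over the sets $\{\|v\|\le1\}$ and $\{2^{n-1}<\|v\|\le2^n\}$, $n\ge1$. The $n$th set has measure at most $2^{-(n-1)r}\tau$. Since $r>p_*$, the series $\sum_n2^{n}2^{-(n-1)r/p_*}$ converges. By homogeneity,
$$\|S_{-1}(\tau)\Psi_\tau v\|\le C\tau^{1/p-1/r}\|v\|_{L^r}$$
for all step functions, and by density for all $v\in L^r(0,\tau;U)$. As $r>p$, the series (2.4) converges in $X$, and $\|\Psi_1v\|\le C\|v\|_{L^r}$. So $(A_P,B)$ is $L^r$-admissible, and (H3) gives the assertion. ∎

On Lebesgue spaces, no order assumption on the input is needed. To describe the endpoint $r=p$, let
$$\Gamma(\delta):=\sup\big\{\|z(1)\|:\ z(0)=0,\ \|u\|_{L^p(0,1;U)}\le1,\ u=0\text{ on }(1-\delta,1)\big\},$$
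where $z$ solves (1.2). If (1.2) is $eL^p$-ISS, then $\Gamma$ is bounded.

**Theorem 2.2.** *Assume (H), where $X$ is an $L^q$-space with $1\le q<\infty$. Let $U$ be any Banach space and let $(A,B)$ be $L^p$-admissible, $1<p<\infty$. Then (1.2) is $eL^r$-ISS for all $r\in(p,\infty)$, and*
$$\Gamma(\delta)\le C\big(\log(1/\delta)\big)^{1/p'},\qquad 0<\delta\le\tfrac12.\tag{2.8}$$

*Proof.* Let $k\ge1$ and $\bar q=\max\{p,q\}$. Lemmas 2.2(ii), 2.3 and 2.4 give
$$\|S(\tau)D_kv\|\le C\tau^{-1/q}\|f_k\|_{L^q}\le C\Big(2^{-k}\sum_i\|x_i\|^{\bar q}\Big)^{1/\bar q}\le C2^{-k/\bar q}\|v\|_{L^p}.$$
Summing over $k$, we get $\|S_{-1}(\tau)\Psi_\tau v\|\le C\|v\|_{L^p}$. By (2.4),
$$\|\Psi_1v\|\le C\sum_{j\ge1}\|v\|_{L^p(2^{-j},2^{1-j};U)},$$
and $\Psi_1v\in X$ whenever the sum is finite. For $r>p$, the sum is at most $C\|v\|_{L^r}$. If $v=u(1-\cdot)$ vanishes on $(0,\delta)$, the sum has at most $1+\log_2(1/\delta)$ nonzero terms. Hölder's inequality then yields (2.8). ∎

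## 3. Loss of ISS

In this section, we show that the preceding estimates are sharp. Each example is a cascade of two stable systems. The coupling is tuned so that a narrow pulse in the first system keeps feeding the same moving point of the second. The gain operator averages over time and does not detect this resonance.

**Lemma 3.1.** *For $i=1,2$, let $A_i$ generate a positive exponentially stable semigroup $T_i$ on a Banach lattice $X_i$. Let $X_0\subset X_1$ be a dense $T_1$-invariant vector sublattice. Let $K:X_0\to X_2$ be linear and positive, with $KT_1(\cdot)x$ continuous for $x\in X_0$. Put $V(t)x=\int_0^tT_2(t-s)KT_1(s)x\,ds$, and assume that*
$$\|R(0,A_2)Kx\|\le C\|x\|,\qquad\|V(t)x\|\le C\|x\|,\qquad x\in X_0,\ t\ge0.\tag{3.1}$$
*Then $K$ extends to a positive operator from $X_1$ to $(X_2)_{-1}$. On $X=X_1\times X_2$, the operators $A=\operatorname{diag}(A_1,A_2)$ and $P(x_1,x_2)=(0,Kx_1)$ satisfy (H), and $N^2=0$.*

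*If $(A_1,B_1)$ is $L^p$-admissible and $B=(B_1,0)$, then the solution of (1.2) with $x=0$ is $z=(y,w)$, where*
$$y(t)=\int_0^t(T_1)_{-1}(t-s)B_1u(s)\,ds,\qquad w(t)=\int_0^t(T_2)_{-1}(t-s)Ky(s)\,ds.\tag{3.2}$$

*Proof.* The first bound in (3.1) gives the extension of $K$, and clearly $N^2=0$. By the second bound, $V$ extends to a bounded strongly continuous family on $X_1$. It satisfies $V(t+s)=T_2(t)V(s)+V(t)T_1(s)$. Hence
$$S(t)=\begin{pmatrix}T_1(t)&0\\V(t)&T_2(t)\end{pmatrix}$$
is a $C_0$-semigroup, and taking $s=t$ shows that it is exponentially stable. Its integral over $\mathbb R_+$ equals $(I+N)R(0,A)=(I-N)^{-1}R(0,A)$. By (2.3), its generator is $A_P$.

Finally, $R(\lambda,A_{-1}+P)=(I+R(\lambda,A_{-1})P)R(\lambda,A_{-1})$ for $\lambda>0$. So $z$ and the pair (3.2) have the same Laplace transform. ∎

Replacing $K$ by $\varepsilon K$ multiplies both $N$ and $w$ by $\varepsilon$. Therefore $\|N\|$ can be made arbitrarily small in each of the examples below.

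We need two elementary estimates. First, if $1<p<\infty$ and $0<\delta_{k+1}\le\delta_k/2$, then
$$\sum_k\Big(\delta_k^{-1/p'}\int_0^{\delta_k}|f|\Big)^p\le C\|f\|_{L^p}^p.\tag{3.3}$$
Indeed, the $k$th term is at most $2^p\int_{\delta_k}^{2\delta_k}(s^{-1}\int_0^s|f|)^p\,ds$, and Hardy's inequality applies.

Second, let $\Theta=\mathbb R/\mathbb Z$, $f\in L^1(\Theta)$ and $m\ge1$. Splitting $\mathbb R_+$ into periods gives
$$\int_0^\infty e^{-t}|f(\theta-mt)|\,dt\le\frac{\|f\|_{L^1}}{m(1-e^{-1/m})}\le2\|f\|_{L^1}.\tag{3.4}$$

For $0<\eta\le1/2$, we write $\varphi_\eta=\eta^{-1}\mathbf 1_{[0,\eta]}$ and $\chi_\eta=\mathbf 1_{[0,2\eta]}$, as functions on $\Theta$. Note that $\varphi_\eta*\chi_\eta=1$ on $[\eta,2\eta]$.

**Proposition 3.1.** *Let $1<p<q\le\infty$. There is a system satisfying (H), with $N^2=0$, on a separable reflexive $q$-concave Banach lattice, with $U=\mathbb R$ and $B\ge0$, such that $(A,B)$ is $L^p$-admissible and $(A_P,B)$ is not $L^{p_*}$-admissible.*

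*Proof.* **Step 1: the system.** Put $\alpha=1/p-1/q$. Choose integers $m_k\ge4$ recursively so that, with
$$\eta_k=m_k^{-1/\alpha},\qquad\delta_k=\eta_k/m_k,$$
we have $2/m_{k+1}\le\delta_k$. The intervals $(\delta_k,2/m_k)$ are then disjoint, and the $k$th one contains $J_k:=(1/m_k,2/m_k)$.

Let $E_k=L^{q_k}(\Theta)$, where $q_k=q$ if $q<\infty$. If $q=\infty$, choose $q_k\in(p,\infty)$ with $\eta_k^{1/q_k}\ge1/2$. In both cases,
$$\|f\|_{E_k}\le\|f\|_{L^q},\qquad\|\mathbf 1_{[\eta_k,2\eta_k]}\|_{E_k}\ge\tfrac12\eta_k^{1/q}.$$
Let $X_1=L^p(0,1)$, and let $X_2$ be the $\ell^p$-sum of the spaces $E_k$. Their $\ell^p$-sum $X$ is separable and reflexive. It is $q$-concave by Minkowski's inequality, since $p\le q$.

Let $T_1$ be the right shift with zero inflow, and let $B_1$ be the boundary control at $0$. Then $y(t,\xi)=u(t-\xi)$, so $B_1$ is positive and $L^p$-admissible. Let $X_0$ consist of the functions vanishing near $0$. Define
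$$(T_2(t)w)_k(\theta)=e^{-t}w_k(\theta-m_kt),\qquad(Kx)_k=\varphi_{\eta_k}*\Pi_kx,$$
where
$$(\Pi_kx)(\theta)=m_k^{-1/p}\,x\big((1+\theta)/m_k\big),\qquad0\le\theta<1 .$$
For each $x\in X_0$, only finitely many components of $KT_1(\cdot)x$ are nonzero, and these are continuous.

**Step 2: verification of (3.1).** We have
$$\|\Pi_kx\|_{L^p}=\|x\|_{L^p(J_k)},\qquad\|\Pi_kx\|_{L^1}=m_k^{1/p'}\|x\|_{L^1(J_k)}.$$
By (3.4), the $k$th component of $R(0,A_2)Kx$ has norm at most $2\|x\|_{L^p(J_k)}$. This proves the first bound.

By Young's inequality, convolution with $\varphi_{\eta_k}$ maps $L^p$ to $L^q$ with norm at most $\eta_k^{-\alpha}=m_k$. It maps $L^1$ to $L^q$ with norm at most $\eta_k^{1/q-1}=m_k\eta_k^{-1/p'}$. Hence
$$\|(Kx)_k\|\le m_k\min\big\{\|x\|_{L^p(J_k)},\ \delta_k^{-1/p'}\|x\|_{L^1(J_k)}\big\}.$$
The restriction of $T_1(s)x$ to $J_k$ vanishes for $s>2/m_k$, and depends only on the restriction of $x$ to $(0,2/m_k)$. Splitting $x$ at $\delta_k$, we obtain
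$$\|(V(t)x)_k\|\le2\|x\|_{L^p(\delta_k,2/m_k)}+2\delta_k^{-1/p'}\|x\|_{L^1(0,\delta_k)}.$$
Disjointness of the intervals and (3.3) give the second bound. So Lemma 3.1 applies.

**Step 3: resonant inputs.** Consider the pulse train $u_k(t)=\chi_{\eta_k}(-m_kt)$ on $[0,1]$. It is the indicator of a set of measure $2\eta_k$. For this input and $1/2\le t\le1$,
$$(\Pi_ky(t))(\theta)=m_k^{-1/p}\chi_{\eta_k}(\theta-m_kt).$$
Since $m_k$ is an integer, it follows that the $k$th component of $(T_2)_{-1}(1-t)Ky(t)$ equals
$$e^{t-1}m_k^{-1/p}\,\varphi_{\eta_k}*\chi_{\eta_k}.$$
The contribution of $t<1/2$ to (3.2) is positive, and $\int_{1/2}^1e^{t-1}dt\ge1/3$. Therefore
$$\|w_k(1)\|\ge\tfrac16m_k^{-1/p}\eta_k^{1/q}=\tfrac16\eta_k^{\alpha/p+1/q}=\tfrac16\eta_k^{1/p_*}.$$

Now take $u=\max_{1\le k\le n}\eta_k^{-1/p_*}u_k$. Then $\|u\|_{L^{p_*}}\le(2n)^{1/p_*}$. By positivity, each of the first $n$ components of the corresponding state $w(1)$ has norm at least $1/6$. Thus $L^{p_*}$-admissibility would imply $n^{1/p}\le Cn^{1/p_*}$ for all $n$. This is impossible, since $p_*>p$. ∎

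For $q\le p$ we have $p_*=p$, and a different construction is needed. It adds up pulses from many time scales, as in the classical examples of unbounded lacunary Hankel operators.

**Proposition 3.2.** *Let $1<p,q<\infty$. There is a system satisfying (H), with $N^2=0$, on $X=L^q(0,1)^2$, with $B\ge0$, such that $(A,B)$ is $L^p$-admissible and $(A_P,B)$ is not. If $p>q$, one can take $U=L^q(0,1)$. If $p\le q$, one can take $U=\mathbb R$, and then*
$$\Gamma(\delta)\ge c\big(\log(1/\delta)\big)^{1/p'}$$
*for some $c>0$ and all small $\delta$.*

*Proof.* **Step 1: the coupling.** Let $T_1$ and $T_2$ be the right and left shifts on $L^q(0,1)$, both with zero inflow. Let $X_0$ consist of the functions vanishing near $0$. Define
$$(Kx)(\xi)=2^jx(3\cdot2^{-j}-\xi),\qquad\xi\in I_j:=(2^{-j},2^{1-j}),\quad j\ge1.\tag{3.5}$$
Let $\tilde x$ be obtained from $x$ by reflecting each $I_j$ about its midpoint. Then $\|\tilde x\|=\|x\|$ and
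$$|R(0,A_2)Kx|(\xi)\le2\int_\xi^1|\tilde x(\sigma)|\,\frac{d\sigma}\sigma .$$
The dual Hardy inequality gives the first bound in (3.1). Direct substitution yields
$$(V(t)x)(\xi)=\sum_j2^j\,|I_j\cap(\xi,\xi+t)|\;x(3\cdot2^{-j}-\xi-t).$$
The $j$th term has norm at most $2^jt\|x\|$, and it vanishes unless $2^jt<3$. Hence $\|V(t)x\|\le6\|x\|$, and Lemma 3.1 applies.

Fix $n\ge2$, and put $\delta=2^{-n-1}$ and $t_j=1-3\cdot2^{-j}$. Suppose that $y\ge0$ and $w(1)\in X_2$. Keeping only the intervals $I_2,\dots,I_n$ in (3.2), we find
$$w(1,\xi)\ge\sum_{j=2}^n2^j\int_{I_j}y(t_j+\xi+\zeta,\zeta)\,d\zeta\qquad\text{for a.e. }\xi\in(0,\delta).\tag{3.6}$$
The inputs below vanish near $t=1$, so $w(1)\in X_2$ by the proof of Theorem 2.2.

**Step 2: the case $p\le q$.** Put $\alpha=1/p-1/q$. If $\alpha=0$, let $B_1$ be the boundary control, so that $y(t,\zeta)=u(t-\zeta)$. If $\alpha>0$, let $B_1$ be given by the function $\zeta^{\alpha-1}\in L^1(0,1)\subset(X_1)_{-1}$. Then
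$$y(t,\zeta)=\int_0^\zeta\sigma^{\alpha-1}u(t-\zeta+\sigma)\,d\sigma,$$
and $B_1$ is $L^p$-admissible by the Hardy–Littlewood–Sobolev inequality.

Take $u=\sum_{j=2}^n\mathbf 1_{(t_j,t_j+2\delta)}$. These intervals are disjoint and lie in $(0,1-\delta)$. In both cases, every term of (3.6) is at least $\delta^\alpha$. Thus
$$\|w(1)\|\ge(n-1)\delta^{1/p},\qquad\|u\|_{L^p}=\big(2(n-1)\delta\big)^{1/p}.$$
Hence $\Gamma(2^{-n-1})\ge2^{-1/p}(n-1)^{1/p'}$. The claim follows because $\Gamma$ is monotone.

**Step 3: the case $p>q$.** Replace $T_1$ by the direct sum of the right shifts on the intervals $I_j$, each with zero inflow. This semigroup is dominated by the previous one, so (3.1) and (3.6) remain valid.

Let $U=L^q(0,1)$ and $c_j=j^{-1/p'}$. Let $B_1$ be multiplication by $c_j2^{j/p'}$ on $I_j$. Since $R(0,A_1)$ has norm at most $2^{-j}$ on $L^q(I_j)$, this defines a positive operator from $U$ to $(X_1)_{-1}$. Moreover,
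$$\|y(1)\|_{L^q(I_j)}\le c_j\,2^{j/p'}\int_0^{2^{-j}}\|u(1-s)\|\,ds .$$
We have $(c_j)\in\ell^\nu$ for $1/\nu=1/q-1/p$, because $q>1$. So $B_1$ is $L^p$-admissible by (3.3) and Hölder's inequality.

Given $a_2,\dots,a_n\ge0$, take
$$u(t,\zeta)=\delta^{-1/q}\sum_{j=2}^na_j2^{j/p}\,\mathbf 1_{I_j}(\zeta)\,\mathbf 1_{(0,\delta)}(t-\zeta-t_j).$$
The $j$th term has $U$-norm at most $a_j2^{j/p}$, and vanishes unless $2^{-j-1}<1-t<2^{1-j}$. Hence $\|u\|_{L^p}\le C\|a\|_{\ell^p}$. For $0<\xi<\delta$ and $\zeta\in I_j$, integration along the characteristic gives
$$y(t_j+\xi+\zeta,\zeta)=\delta^{-1/q}a_jc_j2^j(\zeta-2^{-j}).$$
By (3.6), $\|w(1)\|\ge\frac12\sum_{j=2}^n a_jc_j$. Since $(c_j)\notin\ell^{p'}$, the pair $(A_P,B)$ is not $L^p$-admissible. ∎

Combining these examples with Section 2 gives our main result.

**Theorem 3.1.** *Let $1<p<\infty$, $1<q\le\infty$ and $1\le r<\infty$, and let $p_*$ be given by (1.3). The following assertions are equivalent:*

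*(i) Whenever (H) holds, $X$ is $q$-concave, $U$ is a $q$-convex Banach lattice, $B$ is positive and (1.1) is $eL^p$-ISS, system (1.2) is $eL^r$-ISS.*

*(ii) $r>p_*$.*

*If $r\le p_*$ and $\varepsilon>0$, then (i) has a counterexample with $X$ separable and reflexive, $N^2=0$ and $\|N\|\le\varepsilon$. If also $q\ge p$, one can take $U=\mathbb R$.*

*Proof.* Theorem 2.1 shows that (ii) implies (i). Let $r\le p_*$. Use Proposition 3.1 if $q>p$ and Proposition 3.2 if $q\le p$, and rescale $K$ so that $\|N\|\le\varepsilon$. The pair $(A_P,B)$ is not $L^{p_*}$-admissible, and hence not $L^r$-admissible. ∎

The case $q=\infty$ places no restriction on $X$.

**Corollary 3.1.** *Assume (H) on an arbitrary Banach lattice, and let $B$ be positive on $U=\mathbb R^m$. If (1.1) is $eL^p$-ISS with $1<p<\infty$, then (1.2) is $eL^r$-ISS for all $r\in(p^2,\infty)$. For every such $p$, the conclusion can fail at $r=p^2$, already for $m=1$.*

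The next example shows that Theorem 2.1 needs its assumption on $U$. It also shows that Theorem 2.2 does not extend to products of two Lebesgue spaces.

**Proposition 3.3.** *Let $1\le q_1<q_2<\infty$ and $X_i=L^{q_i}(\mathbb N\times\Theta)$. There is a system satisfying (H), with $N^2=0$, on $X_1\times X_2$, with $U=X_1$ and $B\ge0$, such that (1.1) is $eL^p$-ISS for every $p\in(1,\infty)$, while the solutions of (1.2) satisfy*
$$\sup\big\{\|z(1)\|:\ z(0)=0,\ u\in C([0,1];U),\ \|u\|_\infty\le1\big\}=\infty .$$

*Proof.* For $k\ge1$, define $\eta_k$ by $\eta_k^{1/q_2-1/q_1}=2^k$. Let $X_0$ consist of the elements with finitely many nonzero components, and put
$$(T_1(t)x)_k=e^{-2^kt}x_k(\cdot-t),\qquad(T_2(t)w)_k=e^{-t}w_k(\cdot-t),$$
$$(Kx)_k=\varphi_{\eta_k}*x_k,\qquad(B_1v)_k=kv_k.$$
By (3.4), the $k$th component of $R(0,A_2)Kx$ has norm at most $2\|x_k\|$. Young's inequality gives $\|(Kx)_k\|\le2^k\|x_k\|$, and so $\|(V(t)x)_k\|\le\|x_k\|$. Since $\ell^{q_1}\subset\ell^{q_2}$, (3.1) holds.

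The operator $B_1$ maps $U$ boundedly into $(X_1)_{-1}$, and $\|(T_1)_{-1}(t)B_1\|_{\mathcal L(U,X_1)}\le\sum_kke^{-2^kt}$. This function belongs to $L^{p'}(\mathbb R_+)$ for every $p>1$, so $B_1$ is $L^p$-admissible.

Let $u(t)$ have $k$th component $\eta_k^{-1/q_1}\chi_{\eta_k}(\cdot-t)$ and all other components zero. This input is continuous and $\|u(t)\|\le2$. It produces $y(t)=k2^{-k}(1-e^{-2^kt})u(t)$. Integrating over $[1/2,1]$ in (3.2), we obtain
$$\|w(1)\|\ge\tfrac16k2^{-k}\eta_k^{1/q_2-1/q_1}=k/6 .$$
Since $k$ is arbitrary, the proof is complete. ∎

**Remark 3.1.** The positivity of $P$ is also essential, even on $L^2(\Theta)$ with one input. In the Fourier basis $(e_n)$, let $Ae_n=(2\pi in-1)e_n$, and let $B=\sum_ne_n$ be the Dirac mass. This system is positive and $eL^2$-ISS.

Fix $0<\varepsilon<1$. Put $\lambda_n=2^j$ if $2^j\le n\le(1+\varepsilon)2^j$ for some $j\ge0$, put $\lambda_n=n$ for the other $n\ge0$, and set $\lambda_{-n}=-\lambda_n$. For $Pe_n=2\pi i(\lambda_n-n)e_n$, we have $\|N\|\le\varepsilon$ and $\|S(t)\|=e^{-t}$. However, the input $e^{2\pi i2^jt}$ gives $\|z(1)\|\ge(1-e^{-1})(\varepsilon2^j)^{1/2}$. So (1.2) is not ISS for any exponent.

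## 4. Application

Let $\varepsilon>0$ and $0\le\beta\in L^2(0,1)$. On $X=L^2(0,1)^2$, we consider the transport system
$$\begin{cases}\partial_ty(t,\xi)=-\partial_\xi y(t,\xi),&0<\xi<1,\\[2pt]\partial_tw(t,\xi)=\partial_\xi w(t,\xi)+\varepsilon2^j\,y(t,3\cdot2^{-j}-\xi),&\xi\in I_j,\ j\ge1,\\[2pt]y(t,0)=\displaystyle\int_0^1\beta(\xi)w(t,\xi)\,d\xi+u(t),\qquad w(t,1)=0.\end{cases}\tag{4.1}$$
The boundary condition is of the renewal type studied in [4], but the interior coupling is not admissible. Let $\ell$ be the piecewise linear function on $(0,1]$ with nodes $\ell(2^{-j})=j$, $j\ge0$.

**Proposition 4.1.** *Let $1\le r<\infty$. System (4.1) is $eL^r$-ISS if and only if*
$$r>2\qquad\text{and}\qquad\varepsilon\int_0^1\beta(\xi)\ell(\xi)\,d\xi<1 .$$

*Proof.* For $\beta=0$, (4.1) is the system $(A_P,B)$ of Proposition 3.2 with $p=q=2$ and coupling $\varepsilon K$. By that proposition and Theorem 2.2, it is $L^r$-admissible exactly when $r>2$.

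Put $\Lambda(y,w)=\int_0^1\beta w$. System (4.1) is obtained by perturbing $A_P$ by $B\Lambda$, which is positive and $L^3$-admissible for $A_P$. By the invariance recalled in Section 1, the control operator of (4.1) is again $L^r$-admissible exactly when $r>2$.

For such $r$, we apply [4, Thm. 3.1] to $A_P$ and $B\Lambda$. Its growth assumption holds by [15]. Since
$$R(0,A_{-1}+P)B=(I+N)(\mathbf 1,0)=(\mathbf 1,\varepsilon\ell),$$
the corresponding gain operator has rank at most one, and its spectral radius is $\varepsilon\int_0^1\beta\ell$. ∎

**Remark 4.1.** For $\beta=0$, positivity and (2.1) give
$$\|R(\lambda,A_{-1}+P)B\|\le C\|R(\operatorname{Re}\lambda,A_{-1})B\|\le C(\operatorname{Re}\lambda)^{-1/2},\qquad\operatorname{Re}\lambda>0 .$$
This is the resolvent condition of the Weiss conjecture, which is known to be false in general [10]. System (4.1) shows that it also fails for a positive semigroup on $L^2$ with a single positive boundary input.

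## 5. Conclusion

We have determined what the small-gain theorem of [4] yields when admissibility of the perturbation is replaced by the necessary condition (H3). For positive control operators with finitely many inputs, $L^p$-ISS passes to $L^r$-ISS on all Banach lattices exactly when $r>p^2$. Concavity of the state space lowers the threshold according to (1.3), and on $L^q$-spaces the loss is at most logarithmic. We have not decided whether the endpoint $r=p$ can fail when both semigroups are analytic, or on $L^q$ with $q<p$ and a single input.
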